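\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,float,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel Particle Filters of Optimal Complexity for Partially Observed Piecewise Deterministic Markov Processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the filtering of a piecewise deterministic Markov process (PDMP) with finitely many modes and Lipschitz coefficients, whose $d$-dimensional ordinary differential equation (ODE) must be solved numerically. Jasra, Kamatani and Maama gave a conditional error bound for a multilevel particle filter (MLPF), which suggests a cost of $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ for a mean square error of $\mathcal O(\epsilon^2)$. We construct a different MLPF, bound its error at all sample sizes, and obtain the cost $\mathcal O(\epsilon^{-2(d+1)/(d+3)})$, including the work of the ODE solver. This is below the Monte Carlo cost $\epsilon^{-2}$ in every dimension and is $\mathcal O(\epsilon^{-1})$ when $d=1$. If the coefficients may depend on time, no algorithm has a better order. For autonomous coefficients, the optimal number of coefficient evaluations is $\epsilon^{-2d/(d+2)}$ up to a logarithmic factor. Uniformly in $d$, it is $\epsilon^{-2}\exp\{-(4+o(1))\sqrt{|\log\epsilon|\log|\log\epsilon|}\}$.
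\end{abstract}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) of the type studied here has a discrete mode and a position in $\R^d$. The position follows an ordinary differential equation (ODE) selected by the mode, and the mode switches at rates that depend on the position. Neuron models with random ion channels are a standard example \cite{lemaire}. We suppose that the process is observed with noise at integer times and that the ODE has no explicit solution. The question is how much work is needed to compute a filtering expectation with mean square error (MSE) $\mathcal O(\epsilon^2)$.

Multilevel Monte Carlo \cite{giles,hein} divides this work among a hierarchy of time steps. For PDMPs without data, Lemaire, Thieullen and Thomas \cite{lemaire} reach the cost $\mathcal O(\epsilon^{-2})$, using a change of measure under which all discretizations jump together. Jasra, Kamatani and Maama \cite{jkm} combine such a change of measure with the multilevel particle filter (MLPF) of \cite{mlpf}. With $\Delta_l=2^{-l}$, their main result \cite[Theorem 3.1]{jkm} bounds the MSE at a fixed time by
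\begin{equation}\label{eq:old}
C\Big(\sum_{l=1}^L\frac{\Delta_l}{S_l^\epsilon}+\epsilon^2\Big)
\end{equation}
for sample sizes $S_l^\epsilon$ that are large enough but are not quantified. A convergence property of the particle system is assumed. The bound suggests a cost of $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. Other couplings of filters have been designed for diffusions \cite{wass,clt,eot}, and the costs obtained with them are no smaller than $\epsilon^{-2}$.

Rates faster than Monte Carlo are known for sequential quasi-Monte Carlo \cite{sqmc,strat}. In that setting a transition is an exactly computable function of a fixed number of uniform variables. A PDMP transition involves an unbounded number of jump times, and its cost grows with the accuracy required. Quantization \cite{quant} and quasi-Monte Carlo \cite{klst} have also been applied to expectations of PDMPs. To our knowledge, the optimal cost has not been determined for these processes, with or without data.

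In this article we construct a new MLPF and replace \eqref{eq:old} by
$$
C\Big(\sum_{l=2k}^L\frac{\Delta_l^3}{S_l}+\Delta_L^3\Big).
$$
This holds for all sample sizes, with no assumption on the particle system. The levels below $2k$ are replaced by a finite-state filter, which is computed exactly. The resulting cost is $\mathcal O(\epsilon^{-2(d+1)/(d+3)})$. We prove a lower bound of the same order for all randomized algorithms when the coefficients may depend on time, as they do in one of the two examples of \cite{jkm}. We also find the optimal exponent for the number of coefficient evaluations in the autonomous case, and the best gain over $\epsilon^{-2}$ that is possible uniformly in $d$.

The method rests on two constructions. The first is a Markov chain that moves along tabulated solutions of the ODE. It changes solution only at switches and observation times, so it stays close to the PDMP pathwise. The second is a solver that is guided by a nearby tabulated solution and visits only a random subset of its time steps. The tables become denser in space as they become coarser in time, and this removes the logarithmic factors from the cost.

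Several ingredients are borrowed. Bakhvalov \cite{bakh} showed, for integration, that one should compute a main part exactly and sample the remainder; our lower bound also uses his bump function argument. The change of measure is a version of the one in \cite{lemaire}. The randomized Runge--Kutta scheme and its order $3/2$ are from \cite{daun,hm,kw}. Flows are tabulated in \cite{yc}, and a parameter mesh is balanced against the time step in \cite{dh}. Subsampling the difference from a stored reference is familiar from stochastic optimization \cite{svrg}. The rate that we find uniformly in $d$ has the form known for the quantization of Poisson processes \cite{adsv,lp}; the link between quantization and randomized quadrature is developed in \cite{cdmr}.

Section \ref{sec:method} defines the model and the algorithm. Section \ref{sec:theory} contains the theorems, and Section \ref{sec:examples} applies them to the examples of \cite{jkm}. The assumptions and the supporting lemmata are in the appendix.

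\section{Model and Methodology}\label{sec:method}

\subsection{Process}

Let $\mathsf U$ be a set of $\kappa<\infty$ modes, let $\mathsf X=\mathsf U\times\R^d$, and write $|\cdot|$ for the Euclidean norm. The process $X_t=(U_t,V_t)$ starts at a given point, which after a translation is $(u_0,0)$. The position is continuous and solves
\begin{equation}\label{eq:ode}
\dot V_t=f(t,U_t,V_t).
\end{equation}
The flow from time $s$ to time $t$ in a fixed mode $u$ is written $\Phi_{s,t}(u,v)$. The mode jumps at rate $\lambda(t,u,v)\le\lambda^\star$, and the new mode has probabilities $Q(t,u,v,\cdot)$. Equivalently, at each event of a Poisson process of rate $\lambda^\star$ the mode is redrawn from
$$
P(t,u,v,u')=\frac{\lambda(t,u,v)}{\lambda^\star}Q(t,u,v,u')+\Big(1-\frac{\lambda(t,u,v)}{\lambda^\star}\Big)\I_{\{u'=u\}}.
$$
The model is \emph{autonomous} if $f,\lambda,Q$ do not depend on $t$. We fix a horizon $p\in\N$ and call $[n-1,n]$ the $n$th \emph{period}. A known constant $K\ge2$ bounds the coefficients and their Lipschitz constants (see Appendix \ref{app:ass}). We set $K_1=K(1+K)$ and $K_2=2e^{K_1}$.

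\subsubsection{Discretization of the Solution to \eqref{eq:ode}}

At level $l$ put $\Delta_l=2^{-l}$ and $t_i=i\Delta_l$. Let $\theta_i^l$ be uniform on $[t_i,t_{i+1}]$, independently over $i$ and $l$. These variables are drawn once and are shared by all parts of the algorithm; their collection is denoted $\Theta$. Define
$$
F_i^l(u,v)=f\big(\theta_i^l,u,v+(\theta_i^l-t_i)f(t_i,u,v)\big).
$$
This function is bounded by $K$ and is $K_1$-Lipschitz in $v$. The randomized Runge--Kutta recursion is
\begin{equation}\label{eq:rk}
w_{i+1}=w_i+\Delta_lF_i^l(u,w_i).
\end{equation}
For $s<t$ in one period, let $i_0=\lceil s/\Delta_l\rceil$ and $i_1=\lfloor t/\Delta_l\rfloor$. If $i_0\ge i_1$, set $\Psi^l_{s,t}(u,v)=v+(t-s)f(s,u,v)$. Otherwise, join \eqref{eq:rk} to the end points by two Euler steps:
\begin{equation}\label{eq:psi}
w_{i_0}=v+(t_{i_0}-s)f(s,u,v),\qquad \Psi^l_{s,t}(u,v)=w_{i_1}+(t-t_{i_1})f(t_{i_1},u,w_{i_1}).
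\end{equation}

\subsubsection{Tables and the Guided Solver}

Choose $k\in\N$ and meshes $0<\eta_{2k}\le\dots\le\eta_{3k}=h$, where $h=8^{-k}$. Thus $\Delta_{3k}=h$ and $\Delta_{2k}^3=h^2$. Let $[v]_\eta$ be a nearest point to $v$ in the lattice $\mathsf L_\eta=(\eta/\sqrt d)\mathbb Z^d$, so that $|v-[v]_\eta|\le\eta/2$.

For $2k\le l\le3k$, define $\widetilde F_i^l$ in the same way as $F_i^l$, but from the function $(t,u,v)\mapsto f(t,u,[v]_{\eta_l})$. An \emph{orbit} of level $l$, period $n$ and mode $u$ is a sequence $z=(z_i)_{n-1\le t_i\le n}$ with
$$
z_{i+1}=z_i+\Delta_l\widetilde F_i^l(u,z_i),
$$
which starts at a point of $\mathsf L_{\eta_l}$ of norm at most $3K_2n$. Since $|\widetilde F_i^l-F_i^l|\le K_1\eta_l$, every orbit satisfies
\begin{equation}\label{eq:pseudo}
|z_{i+1}-z_i-\Delta_lF_i^l(u,z_i)|\le K_1\eta_l\Delta_l.
\end{equation}

All orbits of a period are computed and stored when that period begins. For each $(l,i,u)$ we also keep an array indexed by lattice points. At the point $x$ it records one orbit of mode $u$ with $[z_i]_{\eta_l}=x$, if there is one. To \emph{look up} $(i,u,v)$, we scan the lattice in order of increasing distance from $[v]_{\eta_l}$ and return the first orbit found. Lemma \ref{lem:look} shows that this takes a bounded number of operations.

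Algorithm \ref{alg:solver} uses the tables to approximate $\Psi^l$ with $\mathcal O(m_l)$ evaluations of $f$, where
$$
m_l=\lceil\eta_l^2\Delta_l^{-3}\rceil\quad(2k\le l\le3k),\qquad m_l=\Delta_l^{-1}\quad(l>3k).
$$
The sequence $m_l$ is non-decreasing and $m_l\le\Delta_l^{-1}$.

\begin{algorithm}[H]
\begin{enumerate}
\item Input: $l\ge2k$, $(u,v)\in\mathsf X$ and $s<t$ in one period. If $l>3k$ or $i_0\ge i_1$, return $\Psi^l_{s,t}(u,v)$.
\item Compute $w_{i_0}$ by \eqref{eq:psi}. Look up $(i_0,u,w_{i_0})$ at level $l$ to obtain the \emph{guide} $z$. Set $e=w_{i_0}-z_{i_0}$.
\item Split $\{i_0,\dots,i_1-1\}$ into consecutive blocks of size $\lceil(m_l\Delta_l)^{-1}\rceil$, the last one possibly shorter. For each block $\mathsf B$ in turn, draw a fresh uniform index $I\in\mathsf B$ and set
$$
e\leftarrow e+\mathrm{Card}(\mathsf B)\big\{\Delta_lF_I^l(u,z_I+e)-(z_{I+1}-z_I)\big\}.
$$
\item Set $\widehat w=z_{i_1}+e$ and return $\widehat w+(t-t_{i_1})f(t_{i_1},u,\widehat w)$.
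\end{enumerate}
\caption{Guided Solver. The output is denoted $\widehat\Psi^l_{s,t}(u,v)$.}\label{alg:solver}
\end{algorithm}

\subsubsection{Coupling Discretizations}

From now on we work under a reference law. Let $\xi$ be a Poisson process of rate $\lambda^\star$, independent of $\Theta$, with event times $T_1<T_2<\cdots$ and independent uniform marks in $\mathsf U$. Let $N$ be the number of events in $(0,p]$. Let $U_t$ be the most recent mark, or $u_0$ before $T_1$, and let $V$ solve \eqref{eq:ode}. List the event times and the integers in increasing order as $0=s_0<s_1<\cdots$. For $l\ge2k$, define
$$
V_0^l=0,\qquad V^l_{s_{a+1}}=\widehat\Psi^l_{s_a,s_{a+1}}(U_{s_a},V^l_{s_a}).
$$

Below level $2k$ we use a \emph{lattice chain}, which is driven by the same $\xi$. Its state at time $t_i=ih$ is a pair $(u,z)$, where $u=U_{t_i}$ and $z$ is an orbit of level $3k$ and mode $u$. Its position is $V^\circ_{t_i}=z_i$. The chain starts on the orbit of period $1$ that begins at $0$. If $U_{t_{i+1}}=u'$, the successor of $(u,z)$ is $(u',z')$, where $z'$ is chosen as follows.
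\begin{itemize}
\item If $t_{i+1}=n\in\N$, then $z'$ is the orbit of period $n+1$ and mode $u'$ that begins at $[z_{i+1}]_h$.
\item If $t_{i+1}\notin\N$ and $u'=u$, then $z'=z$.
\item If $t_{i+1}\notin\N$ and $u'\ne u$, then $z'$ is found by looking up $(i+1,u',z_{i+1})$.
\end{itemize}
The intervals $(ih,(i+1)h]$ are called \emph{cells}, and $\underline T_j$ is the left end of the cell that contains $T_j$.

\subsection{Filter and Multilevel Identity}

Let $g_n(x)=g(x,y_n)$ be the likelihood of the observation at time $n$. The filter is $\pi_n(\varphi)=\gamma_n(\varphi)/\gamma_n(1)$, where $\gamma_n(\varphi)$ is the expectation of $\varphi(X_n)\prod_{r=1}^ng_r(X_r)$ under the law of the PDMP. Given the event times, the probability of a sequence of marks is a product of values of $P$ under that law, and a power of $1/\kappa$ under the reference law. Hence $\gamma_n(\varphi)=\E[H_n(\varphi)]$, where
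\begin{equation}\label{eq:H}
H_n(\varphi)=W_n\,\varphi(U_n,V_n),\qquad W_n=\prod_{T_j\le n}\kappa P(T_j,U_{T_j-},V_{T_j},U_{T_j})\prod_{r=1}^ng_r(U_r,V_r).
\end{equation}
For $l\ge2k$, define $W_n^l$ and $H_n^l$ by putting $V^l$ in place of $V$. The lattice chain is given the index $2k-1$. We set $H_n^{2k-1}(\varphi)=W_n^{2k-1}\varphi(U_n,V_n^\circ)$, with
\begin{equation}\label{eq:H0}
W_n^{2k-1}=\chi_n\prod_{T_j\le n}\kappa P\big(\underline T_j,U_{T_j-},[V^\circ_{\underline T_j}]_h,U_{T_j}\big)\prod_{r=1}^ng_r(U_r,V_r^\circ).
\end{equation}
Here $\chi_n$ is the indicator that no cell in $(0,n]$ contains more than two events. For $L\ge2k$, the multilevel identity is
\begin{equation}\label{eq:ml}
\E[H_n^L(\varphi)\mid\Theta]=\E[H_n^{2k-1}(\varphi)\mid\Theta]+\sum_{l=2k}^L\E[H_n^l(\varphi)-H_n^{l-1}(\varphi)\mid\Theta].
\end{equation}

\subsection{Lattice Filter and Multilevel Particle Filter}

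Algorithm \ref{alg:lattice} computes the first term on the right of \eqref{eq:ml} exactly. Algorithm \ref{alg:cpf} estimates the $l$th summand. It resamples the two levels with a common ancestor, using general resampling probabilities and a compensating weight as in \cite{liu}.

\begin{algorithm}[H]
\begin{enumerate}
\item Initialize: let $\nu_0$ be the unit mass at the initial state of the lattice chain. Set $i=0$.
\item Propagate: for each state $(u,z)$ of positive mass, form the $\kappa\times\kappa$ matrices
$$
\mathbf P=\big(P(ih,a,[z_i]_h,b)\big)_{a,b\in\mathsf U},\qquad \mathbf A=e^{-\lambda^\star h}\sum_{j=0}^2\frac{(\lambda^\star h)^j}{j!}\mathbf P^j.
$$
For each $u'$, send the mass $\nu_i(u,z)\mathbf A(u,u')$ to the successor $(u',z')$. The masses received form $\nu_{i+1}$. Increase $i$ by one.
\item Update: if $ih=n\in\N$, multiply each $\nu_i(u,z)$ by $g_n(u,z_i)$, and then report $\gamma_n^\circ(\varphi)=\sum_{u,z}\nu_i(u,z)\varphi(u,z_i)$. In either case return to step 2.
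\end{enumerate}
\caption{Lattice Filter}\label{alg:lattice}
\end{algorithm}

\begin{algorithm}[H]
\begin{enumerate}
\item Initialize: start $S_l$ particles at $(u_0,0)$, with $\omega_1^i=1$. Set $n=1$.
\item Sampling: independently for each particle $i$, draw $\xi$ on $(n-1,n]$. Use it to advance the positions and weights of both levels $l$ and $l-1$. Report
$$
\widehat D_n^l(\varphi)=\frac1{S_l}\sum_{i=1}^{S_l}\omega_n^i\big\{H_n^{i,l}(\varphi)-H_n^{i,l-1}(\varphi)\big\}.
$$
\item Resampling: compute
$$
\alpha^i=\frac1{2S_l}+\frac{\omega_n^iW_n^{i,l}}{2\sum_j\omega_n^jW_n^{j,l}},
$$
with $\alpha^i=1/S_l$ if the sum is zero. Draw $a^1,\dots,a^{S_l}$ independently from $\alpha$. Particle $i$ inherits the mode, both positions and both weights $W$ of particle $a^i$, and $\omega_{n+1}^i=\omega_n^{a^i}/(S_l\alpha^{a^i})$. Increase $n$ by one and return to step 2.
\end{enumerate}
\caption{Coupled Particle Filter at Level $l$}\label{alg:cpf}
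\end{algorithm}

We run Algorithm \ref{alg:cpf} for $l=2k,\dots,L$, independently given $\Theta$, and set
$$
\widehat\gamma_n(\varphi)=\gamma_n^\circ(\varphi)+\sum_{l=2k}^L\widehat D_n^l(\varphi).
$$
If $\widehat\gamma_n(1)>0$, the estimator $\widehat\pi_n(\varphi)$ is the projection of $\widehat\gamma_n(\varphi)/\widehat\gamma_n(1)$ onto $[-K,K]$. Otherwise it is $0$. The whole procedure is recursive in time.

\section{Theoretical Considerations}\label{sec:theory}

Assumptions (A1-2) are stated in Appendix \ref{app:ass}. The letter $C$ stands for finite constants that depend only on $(K,\lambda^\star,\kappa,p)$, and $C_d$ for constants that may also depend on $d$. Their values need not be the same at each appearance.

We count work in two ways. An \emph{evaluation} is the computation of one of $f,\lambda,Q,g_n,\varphi$ at one point. An \emph{operation} is an evaluation, an elementary operation on real numbers (including comparison and rounding), a memory access, or the generation of a uniform variable.

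\begin{theorem}\label{theo:main}
Assume (A1-2).
\begin{enumerate}
\item For any $k\in\N$, any $L\ge2k$, any meshes $0<\eta_{2k}\le\dots\le\eta_{3k}=8^{-k}$ and any $S_{2k},\dots,S_L\in\N$,
$$
\E\big[(\widehat\pi_p(\varphi)-\pi_p(\varphi))^2\big]\le C\Big(\sum_{l=2k}^L\frac{\Delta_l^3}{S_l}+\Delta_L^3\Big).
$$
\item For any $\epsilon\in(0,e^{-1}]$, an explicit choice of these parameters gives an MSE of at most $C\epsilon^2$, with an expected number of operations of at most $C_d\,\epsilon^{-2(d+1)/(d+3)}$.
\item If the model is autonomous, another choice gives an MSE of at most $C\epsilon^2$, with an expected number of evaluations of at most $C_d(\epsilon^{-1}|\log\epsilon|)^{2d/(d+2)}$. The expected number of operations is then at most $C_d(\epsilon^{-1}|\log\epsilon|)^{2(d+1)/(d+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H=H_p(\varphi)$ and $H^l=H_p^l(\varphi)$. By Lemmata \ref{lem:lattice} and \ref{lem:cpf} and the identity \eqref{eq:ml}, the conditional mean of $\widehat\gamma_p(\varphi)$ given $\Theta$ is $\E[H^L\mid\Theta]$. The levels are conditionally independent, and $\E[H\mid\Theta]=\gamma_p(\varphi)$. Lemma \ref{lem:cpf} and Jensen's inequality therefore give
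$$
\E\big[(\widehat\gamma_p(\varphi)-\gamma_p(\varphi))^2\big]\le\sum_{l=2k}^L\frac{2^p}{S_l}\E[(H^l-H^{l-1})^2]+\E[(H^L-H)^2].
$$
By Lemma \ref{lem:weights}, this is at most $C(\sum_l\Delta_l^3/S_l+\Delta_L^3)$. The same holds with $\varphi=1$, so Lemma \ref{lem:ratio} proves part 1.

For the other two parts, put $\Sigma=\sum_{l=2k}^L(\Delta_l^3m_l)^{1/2}$. The summand is at most $\eta_l+\Delta_l^{3/2}$ when $l\le3k$, and it equals $\Delta_l$ when $l>3k$. Since $\Delta_{2k}^{3/2}=\Delta_{3k}=h$,
\begin{equation}\label{eq:Sigma}
\Sigma\le\sum_{l=2k}^{3k}\eta_l+3h.
\end{equation}
Choose
$$
L=\max\big\{2k,\lceil\tfrac23\log_2\epsilon^{-1}\rceil\big\},\qquad S_l=\big\lceil\epsilon^{-2}\Sigma\,(\Delta_l^3/m_l)^{1/2}\big\rceil.
$$
By part 1 the MSE is at most $C\epsilon^2$. Moreover
\begin{equation}\label{eq:work}
\sum_{l=2k}^LS_lm_l\le\epsilon^{-2}\Sigma^2+2^{L+1}\le\epsilon^{-2}\Sigma^2+2h^{-2/3}+4\epsilon^{-2/3}.
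\end{equation}

For part 2, take the least $k$ with $h\le\epsilon^{2/(d+3)}$, and take $\eta_l=h(h/\Delta_l)^{1/(d+1)}$. The meshes form a geometric sequence, so $\sum_l\eta_l\le C_dh$. They also satisfy $\eta_l^{-d}\Delta_l^{-1}=h^{-d-2}\eta_l$. By Lemma \ref{lem:cost}, \eqref{eq:Sigma} and \eqref{eq:work}, the expected number of operations is at most
$$
C_d\big(h^{-d-1}+\epsilon^{-2}h^2+\epsilon^{-2/3}\big)\le C_d\,\epsilon^{-2(d+1)/(d+3)}.
$$

For part 3, take the least $k$ with $h\le(\epsilon/|\log\epsilon|)^{2/(d+2)}$, and take $\eta_l=h$ for every $l$. Now $\Sigma\le Ch|\log\epsilon|$, so \eqref{eq:work} is at most $C_dh^{-d}$. Lemma \ref{lem:cost} gives $C_dh^{-d}$ evaluations and $C_dh^{-d-1}$ operations.
\end{proof}

We next show that the exponents are optimal. Fix $(K,\lambda^\star,\kappa,p)$ with $\kappa\ge2$. Let $\mathcal M_d$ be the class of all $(u_0,f,\lambda,Q,g_1,\dots,g_p,\varphi)$ that satisfy (A1-2) in dimension $d$, and let $\mathcal M_d^{\mathrm a}$ be its autonomous subclass. An \emph{algorithm} knows $u_0$, $d$ and the fixed constants, and learns about the functions through evaluations. It may choose the points and the stopping time adaptively and at random, and all other computation is free. It has \emph{budget} $R$ if its expected number of evaluations is at most $R$ on every model of the class.

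\begin{theorem}\label{theo:lower}
Let $D=d+1$ for the class $\mathcal M_d$ and $D=d$ for the class $\mathcal M_d^{\mathrm a}$. There is a $c>0$, depending only on $(\lambda^\star,p)$, such that for any $d\in\N$ and $R\ge1$, every algorithm with budget $R$ has root MSE at least
$$
(c/d)^d\,R^{-1/2-1/D}
$$
on some model of the class. In particular, an MSE of $\mathcal O(\epsilon^2)$ over the class requires a budget of order at least $\epsilon^{-2D/(D+2)}$.
\end{theorem}

\begin{proof}
Take the models of Lemma \ref{lem:hard} with $q=\lceil(2R)^{1/D}\rceil$, and let their $M=q^D\ge2R$ signs be independent and uniform. An evaluation involves at most one sign, and we reveal that sign to the algorithm. Condition on the algorithm's random numbers and on the signs revealed up to its stopping time. The output is then fixed, while the other signs remain independent and uniform. Their expected number is at least $M-R\ge M/2$. By \eqref{eq:hard}, the MSE averaged over the signs is at least
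$$
\frac M2\min_{i\ge1}a_i^2\ge\frac12(c/d)^{2d}q^{-D-2}.
$$
Since $q\le2(2R)^{1/D}$, the claim follows after decreasing $c$.
\end{proof}

The constant $C_d$ in Theorem \ref{theo:main} grows quickly with $d$, so it is natural to ask what can be achieved uniformly in the dimension. Let $\mathcal C_d(\epsilon)$ be the infimum of the budgets with which an MSE of at most $\epsilon^2$ can be reached on all of $\mathcal M_d$.

\begin{theorem}\label{theo:free}
As $\epsilon\to0$,
$$
\sup_{d\in\N}\mathcal C_d(\epsilon)=\epsilon^{-2}\exp\Big\{-(4+o(1))\sqrt{|\log\epsilon|\log|\log\epsilon|}\Big\}.
$$
The same holds with $\mathcal M_d^{\mathrm a}$ in place of $\mathcal M_d$.
\end{theorem}

\begin{proof}
We first show that for fixed $a>0$ and $x\to\infty$,
\begin{equation}\label{eq:saddle}
\min_{i\in\N}\{i\log(i/a)+x/i\}=(1+o(1))\sqrt{2x\log x}.
\end{equation}
The choice $i=\lceil\sqrt{2x/\log x}\rceil$ gives the upper bound. If $i\le\sqrt x/\log x$, the expression is at least $\sqrt x\log x-a$. For larger $i$ we have $\log(i/a)\ge(\frac12-o(1))\log x$, and the expression is at least $2\sqrt{x\log(i/a)}$. This proves \eqref{eq:saddle}.

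Let $\Lambda=\sqrt{|\log\epsilon|\log|\log\epsilon|}$ and $R=\epsilon^{-2}e^{-\beta\Lambda}$, with $\beta$ fixed. For $x=\log R$ we have $\sqrt{2x\log x}\sim2\Lambda$. By \eqref{eq:saddle}, the upper bound of Lemma \ref{lem:free} is
$$
\epsilon\exp\{(\beta/2-2+o(1))\Lambda\},
$$
and so is the lower bound of Theorem \ref{theo:lower} when it is maximized over $d$. Hence, for small $\epsilon$, a budget $CR$ suffices in every dimension if $\beta<4$, and a budget $R$ fails in some dimension if $\beta>4$.
\end{proof}

For $\mathcal M_d$, Theorems \ref{theo:main} and \ref{theo:lower} give the exact order of both the number of evaluations and the number of operations. For $\mathcal M_d^{\mathrm a}$ two gaps remain. The bounds on evaluations differ by a logarithmic factor, and the optimal exponent for operations is only shown to lie in $[\frac{2d}{d+2},\frac{2(d+1)}{d+3}]$. As in \cite{jkm}, the horizon is fixed and the constants are not uniform in $p$. Theorem \ref{theo:main} concerns the estimator of Section \ref{sec:method}, and gives no new upper bound for the estimator of \cite{jkm}.

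\section{Biological Neuron Models}\label{sec:examples}

The examples in \cite[Section 4]{jkm} are the Morris--Lecar model and the $I_K+I_L$ model. In both, the position is a membrane potential, so $d=1$, and the mode is a number of open channels. The vector field and the channel opening and closing rates are smooth, and the likelihood is Gaussian.

Because of the leak current, any sufficiently large compact interval of potentials is invariant in every mode. Composing the coefficients with the projection onto such an interval leaves the filter unchanged. After this step and a rescaling of time, (A1-2) hold for any locally Lipschitz $\varphi$. The mode moves only to its neighbours, which is allowed because we need no lower bound on $Q$.

Theorem \ref{theo:main} therefore gives an MSE of $\mathcal O(\epsilon^2)$ with $\mathcal O(\epsilon^{-1})$ operations in both models. The input current of the $I_K+I_L$ model depends on time. The Morris--Lecar model is autonomous, so for it $\mathcal O((\epsilon^{-1}|\log\epsilon|)^{2/3})$ evaluations suffice. These statements are asymptotic: we have not optimized the constants or run simulations.

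\appendix
\section{Proofs}

Section \ref{app:ass} states the assumptions. Section \ref{app:rate} bounds the error of each level, and Section \ref{app:conv} treats the two filters. Section \ref{app:cost} counts the work and constructs the estimator for Theorem \ref{theo:free}. Section \ref{app:lower} constructs the models for Theorem \ref{theo:lower}. We write $\|Z\|=\E[|Z|^2]^{1/2}$, and we omit $l$ and $u$ from the notation when they are fixed.

\subsection{Assumptions}\label{app:ass}

\begin{itemize}
\item[(\textbf{A1})] We have $|f|\le K$. For all $u,u'\in\mathsf U$, the functions $f(\cdot,u,\cdot)$ and $P(\cdot,u,\cdot,u')$ are $K$-Lipschitz on $[0,p]\times\R^d$ for the distance $|t-t'|+|v-v'|$.
\item[(\textbf{A2})] We have $0\le g_n\le K$ for $n\le p$, and $|\varphi|\le K$. These functions are $K$-Lipschitz in $v$. Finally, $\gamma_p(1)\ge1/K$.
\end{itemize}

The condition on $P$ holds, for some $K$, if $\lambda$ and $Q$ are Lipschitz. It takes the place of assumptions (A3) and (A5) of \cite{jkm}, which postulate strong and weak error rates. No counterpart of the convergence assumption (A4) of \cite{jkm} is used, and neither are the pointwise lower bounds on $\lambda$, $Q$ and $g$ imposed there. The lower bound on $Q$ in \cite{jkm} already forces $\mathsf U$ to be finite.

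\subsection{Rate Proofs}\label{app:rate}

We use the following bound twice. Suppose that $\varepsilon_{j+1}=\varepsilon_j+r_j+\mu_j$ in $\R^d$ for $0\le j<J$, where the $\mu_j$ are independent and centred. Suppose also that $|\varepsilon_0|\le a$ and $|r_j|\le\ell_j(|\varepsilon_j|+a)$, for non-random $a,\ell_j\ge0$ with $\sum_j\ell_j\le K_1$. The discrete Gronwall inequality gives $|\varepsilon_J|\le e^{K_1}\{(1+K_1)a+\max_j|\sum_{i<j}\mu_i|\}$. Doob's inequality then yields
\begin{equation}\label{eq:gd}
\|\varepsilon_J\|\le C\Big\{a+\Big(\sum_j\|\mu_j\|^2\Big)^{1/2}\Big\}.
\end{equation}
The first lemma is the known rate for the scheme \eqref{eq:rk}; see \cite{daun,kw}. We give a proof to cover the two Euler steps and to show that the constant does not depend on $d$.

\begin{lem}\label{lem:rk}
Assume (A1). For $s<t$ in one period, $\Psi^l_{s,t}(u,\cdot)$ is $e^{K_1}$-Lipschitz for every value of $\Theta$. For non-random $(s,t,u,v)$,
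$$
\|\Psi^l_{s,t}(u,v)-\Phi_{s,t}(u,v)\|\le C\Delta_l^{3/2}.
$$
\end{lem}

\begin{proof}
A step of either kind and of length $\ell$ is $(1+K_1\ell)$-Lipschitz, which proves the first claim.

Let $x(r)=\Phi_{s,r}(u,v)$. The derivative $\dot x$ is $K_1$-Lipschitz, so an Euler step of length $\ell$ from $x(r)$ misses $x(r+\ell)$ by at most $K_1\ell^2/2$. This settles the case $i_0\ge i_1$, in which $t-s<2\Delta$.

Otherwise let $\varepsilon_i=w_i-x(t_i)$. The Euler bound gives $|\varepsilon_{i_0}|\le C\Delta^2$ and $|F_i(x(t_i))-\dot x(\theta_i)|\le C\Delta^2$. We have
$$
\varepsilon_{i+1}=\varepsilon_i+\Delta\{F_i(w_i)-\dot x(\theta_i)\}+\mu_i,\qquad\mu_i=\Delta\dot x(\theta_i)-\int_{t_i}^{t_{i+1}}\dot x(r)\,dr.
$$
The $\mu_i$ are independent, centred and bounded by $K_1\Delta^2$, and there are at most $\Delta^{-1}$ of them. Applying \eqref{eq:gd} with $a=C\Delta^2$ and $\ell_i=K_1\Delta$ gives $\|\varepsilon_{i_1}\|\le C\Delta^{3/2}$. The last Euler step preserves this order.
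\end{proof}

\begin{lem}\label{lem:look}
Assume (A1). In period $n$ and at level $l$, a look-up of $(i,u,v)$ with $|v|\le2K_2n$ takes at most $C_d$ operations and returns an orbit with $|z_i-v|\le K_2\eta_l$. Every look-up in Section \ref{sec:method} is of this kind.
\end{lem}

\begin{proof}
For any $v'$, the map $x\mapsto v'-\Delta F_j(x)$ sends the closed ball with centre $v'$ and radius $K\Delta$ into itself. By Brouwer's theorem it has a fixed point, so each step of \eqref{eq:rk} is surjective. Working backwards, we find a solution $w$ of \eqref{eq:rk} with $w_i=v$ that starts at time $n-1$ within distance $K$ of $v$.

Rounding its starting point gives a lattice point of norm at most $2K_2n+K+1\le3K_2n$. Let $z^*$ be the orbit that begins there. By \eqref{eq:pseudo},
\begin{equation}\label{eq:grow}
|w_{j+1}-z^*_{j+1}|+\eta\le(1+K_1\Delta)(|w_j-z^*_j|+\eta).
\end{equation}
Hence $|[z_i^*]_\eta-[v]_\eta|\le|z_i^*-v|+\eta\le\frac32e^{K_1}\eta$. The scan stops within this distance of $[v]_\eta$, so it visits at most $C_d$ points. The orbit that it returns satisfies $|z_i-v|\le\frac32e^{K_1}\eta+\eta\le K_2\eta$.

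The last claim follows by induction in time. In Algorithm \ref{alg:solver} the guide moves by at most $K\Delta$ per step, and a block changes $e$ by at most $2K\Delta\,\mathrm{Card}(\mathsf B)$. Thus $|\widehat\Psi^l_{s,t}(u,v)-v|\le3K(t-s)$, and the points looked up in period $n$ have norm at most $3Kn\le2K_2n$. The lattice chain moves by at most $(K+K_2)h\le2K_2h$ per step. Its look-ups therefore also qualify, and the orbits that it needs at integer times exist.
\end{proof}

\begin{lem}\label{lem:guide}
Assume (A1). Fix $\Theta$ and an input of Algorithm \ref{alg:solver} with $l\le3k$ and $i_0<i_1$. Run the algorithm with any fixed guide $z$ that satisfies \eqref{eq:pseudo}. Then, with the expectation taken over the block indices,
$$
\|\widehat\Psi^l_{s,t}(u,v)-\Psi^l_{s,t}(u,v)\|\le Cm_l^{-1/2}\big(|w_{i_0}-z_{i_0}|+\eta_l\big).
$$
\end{lem}

\begin{proof}
Let $w$ solve \eqref{eq:rk} from $w_{i_0}$. Put $b_i=w_i-z_i$ and $\delta=|b_{i_0}|+\eta$. As in \eqref{eq:grow}, we have $|b_i|+\eta\le e^{K_1}\delta$. Hence, by \eqref{eq:pseudo},
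\begin{equation}\label{eq:slow}
|b_{i+1}-b_i|\le K_1\Delta(|b_i|+\eta)\le C\delta\Delta.
\end{equation}
There are at most $m$ blocks $\mathsf B_0,\dots,\mathsf B_{J-1}$, and their sizes $n_j$ satisfy $n_j\Delta\le m^{-1}+\Delta\le2/m$. Let $i(j)$ be the first index of $\mathsf B_j$, and put $i(J)=i_1$. Let $e_j$ be the value of $e$ after $j$ blocks, and set $\varepsilon_j=e_j-b_{i(j)}$. Then $\varepsilon_0=0$ and $\varepsilon_J=\widehat w-w_{i_1}$.

Let $I$ be the index drawn in $\mathsf B_j$. Since $z_{I+1}-z_I=\Delta F_I(w_I)-(b_{I+1}-b_I)$, we have $\varepsilon_{j+1}=\varepsilon_j+r_j+\mu_j$ with
$$
r_j=n_j\Delta\{F_I(z_I+e_j)-F_I(w_I)\},\qquad\mu_j=n_j(b_{I+1}-b_I)-\sum_{i\in\mathsf B_j}(b_{i+1}-b_i).
$$
The sequence $b$ does not depend on the block indices, so the $\mu_j$ are independent and centred. By \eqref{eq:slow}, $|\mu_j|\le C\delta/m$ and
$$
|r_j|\le K_1n_j\Delta\,|e_j-b_I|\le K_1n_j\Delta\,(|\varepsilon_j|+C\delta/m).
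$$
Now \eqref{eq:gd} gives $\|\varepsilon_J\|\le C\delta m^{-1/2}$. The last Euler step is $(1+K)$-Lipschitz, which completes the proof.
\end{proof}

\begin{lem}\label{lem:weights}
Assume (A1-2). For any $l\ge2k-1$, $\E[(H_p^l(\varphi)-H_p(\varphi))^2]\le C\Delta_l^3$.
\end{lem}

\begin{proof}
The variable $H=H_p(\varphi)$ is a product of $N+p+1$ bounded Lipschitz factors. So $|H|\le C^{N+1}$, and changing the times and positions in \eqref{eq:H} changes $H$ by at most $C^{N+1}$ times the sum of the changes. Since $N$ is Poisson, $\E[C^N]<\infty$ for every $C$.

\emph{The case $l\ge2k$.} Condition on $\xi$ and let $\mathcal E_a=\|V^l_{s_a}-V_{s_a}\|$. On the segment $[s_a,s_{a+1}]$,
$$
V^l_{s_{a+1}}-V_{s_{a+1}}=(\widehat\Psi^l-\Psi^l)(V^l_{s_a})+\{\Psi^l(V^l_{s_a})-\Psi^l(V_{s_a})\}+(\Psi^l-\Phi)(V_{s_a}).
$$
By Lemma \ref{lem:rk}, the second term has norm at most $e^{K_1}\mathcal E_a$. The third has norm at most $C\Delta_l^{3/2}$, because $V_{s_a}$ is a function of $\xi$ and $\Theta$ is independent of $\xi$.

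The first term vanishes unless a guide is used. If one is used, then $|w_{i_0}-z_{i_0}|\le K_2\eta_l$ by Lemma \ref{lem:look}. For later use, we rely only on the weaker bound
\begin{equation}\label{eq:weak}
|w_{i_0}-z_{i_0}|\le C\big\{|V^l_{s_a}-V_{s_a}|+\Delta_l^2+(N+1)\eta_l\big\}.
\end{equation}
Apply Lemma \ref{lem:guide} conditionally on $\Theta$ and on the earlier block indices. Since $\eta_lm_l^{-1/2}\le\Delta_l^{3/2}$, we obtain $\mathcal E_{a+1}\le C\mathcal E_a+C(N+1)\Delta_l^{3/2}$. There are $N+p$ segments in $[0,p]$, so $\mathcal E_a\le C^{N+1}\Delta_l^{3/2}$ throughout. Therefore
\begin{equation}\label{eq:cond}
\E[(H_p^l(\varphi)-H)^2\mid\xi]\le C^{N+1}\Delta_l^3,
\end{equation}
and taking expectations proves this case.

\emph{The case $l=2k-1$.} Let $t_i=ih$. At level $3k$ we have $|\widetilde F_i(u,v)-f(t_i,u,v)|\le2K_1h$. Together with Lemma \ref{lem:look}, this shows that $Z_i=V^\circ_{t_i}$ satisfies
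\begin{equation}\label{eq:euler}
Z_0=0,\qquad Z_{i+1}=Z_i+hf(t_i,U_{t_i},Z_i)+r_i.
\end{equation}
Here $|r_i|\le Ch$ for the at most $N+p$ cells that contain an event or end at an integer, and $|r_i|\le Ch^2$ for the other cells. The sequence $Z_i=V_{t_i}$ satisfies \eqref{eq:euler} with the same bounds. Gronwall's inequality gives
\begin{equation}\label{eq:chain}
\max_{t_i\le p}|V^\circ_{t_i}-V_{t_i}|\le C(N+1)h.
\end{equation}
Also $|T_j-\underline T_j|\le h$ and $|V_{T_j}-V_{\underline T_j}|\le Kh$. It follows that
$$
(H_p^{2k-1}(\varphi)-H)^2\le C^{N+1}\big(h^2+\I_{\{\chi_p=0\}}\big).
$$
The count $N'$ in one cell is independent of $N-N'$, and $\E[C^{N'}\I_{\{N'\ge3\}}]\le\sum_{j\ge3}(C\lambda^\star h)^j/j!$, which is $\mathcal O(h^3)$. A union bound over the $p/h$ cells shows that the right side above has expectation at most $Ch^2\le C\Delta_{2k-1}^3$.
\end{proof}

\subsection{Convergence Proofs}\label{app:conv}

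\begin{lem}\label{lem:lattice}
Assume (A1-2). Algorithm \ref{alg:lattice} returns $\gamma_p^\circ(\varphi)=\E[H_p^{2k-1}(\varphi)\mid\Theta]$.
\end{lem}

\begin{proof}
Fix $\Theta$. The weight \eqref{eq:H0} is a product over cells. Suppose that the chain is in state $(u,z)$ at time $ih$. Independently of the past, the next cell contains $j$ events with probability $e^{-\lambda^\star h}(\lambda^\star h)^j/j!$. Given $j$, the product of their factors $\kappa P$ and the indicator of $\{U_{(i+1)h}=u'\}$ has mean $\mathbf P^j(u,u')$, because the marks are uniform. The factor $\chi_p$ removes the terms with $j\ge3$, which leaves $\mathbf A(u,u')$. The successor, and any likelihood factor, depend only on $(i,u,z,u')$. By induction, $\nu_i(u,z)$ is the expectation of the weight accumulated by time $ih$ on the event that the state is $(u,z)$. Taking $ih=p$ proves the claim.
\end{proof}

\begin{lem}\label{lem:cpf}
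Assume (A1-2). Let $l\ge2k$ and $G=H_p^l(\varphi)-H_p^{l-1}(\varphi)$. For any $S_l\in\N$,
$$
\E[\widehat D_p^l(\varphi)\mid\Theta]=\E[G\mid\Theta],\qquad\mathrm{Var}\big(\widehat D_p^l(\varphi)\mid\Theta\big)\le\frac{2^p}{S_l}\E[G^2\mid\Theta].
$$
\end{lem}

\begin{proof}
Fix $\Theta$ and write $S=S_l$. Let $\zeta_n$ consist of the marked events and block indices of a single path up to time $n$. Let $\zeta_n^i$ be the same object along the ancestral line of particle $i$. Let $\mathscr F_n$ be generated by the algorithm up to the end of the $n$th sampling step, with $\mathscr F_0$ trivial and $\omega_0^i=1$.

Given $\mathscr F_{n-1}$, the pairs $(\omega_n^i,\zeta_n^i)$ are independent and identically distributed. The resampling probabilities cancel against the update of $\omega$, so for any integrable $\psi$,
\begin{equation}\label{eq:proper}
\E[\omega_n^i\psi(\zeta_n^i)\mid\mathscr F_{n-1}]=\frac1S\sum_{j=1}^S\omega_{n-1}^j\,\E[\psi(\zeta_n)\mid\zeta_{n-1}=\zeta_{n-1}^j].
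\end{equation}
By induction, $\E[\omega_n^i\psi(\zeta_n^i)]=\E[\psi(\zeta_n)]$.

Put $G_n(\zeta_n)=\E[G\mid\zeta_n]$ and $M_n=S^{-1}\sum_i\omega_n^iG_n(\zeta_n^i)$. By \eqref{eq:proper}, $M$ is a martingale with $M_0=\E[G]$ and $M_p=\widehat D_p^l(\varphi)$. Since $\alpha^i\ge1/(2S)$, we have $\omega_n^i\le2^{n-1}$. Hence
$$
\E[(M_n-M_{n-1})^2]\le\frac1S\E\big[(\omega_n^1G_n(\zeta_n^1))^2\big]\le\frac{2^{n-1}}S\E[G_n(\zeta_n)^2]\le\frac{2^{n-1}}S\E[G^2].
$$
Summing over $n\le p$ completes the proof.
\end{proof}

\begin{lem}\label{lem:ratio}
Assume (A2). Let $\widehat\pi_p(\varphi)$ be formed as in Section \ref{sec:method} from any two real numbers $\widehat\gamma_p(\varphi)$ and $\widehat\gamma_p(1)$. Then
$$
|\widehat\pi_p(\varphi)-\pi_p(\varphi)|\le2K|\widehat\gamma_p(\varphi)-\gamma_p(\varphi)|+4K^2|\widehat\gamma_p(1)-\gamma_p(1)|.
$$
\end{lem}

\begin{proof}
If $\widehat\gamma_p(1)<1/(2K)$, the right side exceeds $2K$, which bounds the left side. Otherwise we use
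$$
\frac{\widehat\gamma_p(\varphi)}{\widehat\gamma_p(1)}-\pi_p(\varphi)=\frac{\widehat\gamma_p(\varphi)-\gamma_p(\varphi)-\pi_p(\varphi)\{\widehat\gamma_p(1)-\gamma_p(1)\}}{\widehat\gamma_p(1)}.
$$
Since $|\pi_p(\varphi)|\le K$, the projection onto $[-K,K]$ does not increase the error.
\end{proof}

\subsection{Cost Bounds}\label{app:cost}

\begin{lem}\label{lem:cost}
Assume (A1-2). The expected number of operations needed for $\widehat\pi_p(\varphi)$ is at most
$$
C_d\Big(\sum_{l=2k}^{3k}\eta_l^{-d}\Delta_l^{-1}+\sum_{l=2k}^LS_lm_l\Big).
$$
If the model is autonomous and $\eta_l=h$ for all $l$, the expected number of evaluations is at most $C_d(h^{-d}+\sum_lS_lm_l)$.
\end{lem}

\begin{proof}
In each period, level $l\le3k$ has at most $C_d\eta_l^{-d}$ orbits, each with $\Delta_l^{-1}$ steps. Its look-up arrays have the same total size, up to a constant. Algorithm \ref{alg:lattice} makes $p/h$ steps on at most $C_dh^{-d}$ states. By Lemma \ref{lem:look}, its cost is covered by the term $l=3k$ of the first sum. Drawing $\Theta$ takes $C2^{\max\{L,3k\}}$ operations, which is covered by that term or by $m_L$.

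A call of Algorithm \ref{alg:solver} takes at most $C_dm_l$ operations. A particle makes on average $1+\lambda^\star$ calls per period at each of its levels, and $m_{l-1}\le m_l$. The lattice chain changes orbit only after a cell that contains an event or ends at an integer. To simulate it and its weight we need visit only those cells, at a cost of $C_d$ each. Resampling takes $\mathcal O(S_l)$ operations by the alias method. This proves the first claim.

In the situation of the second claim, the tables and the lattice chain evaluate the coefficients only at points of $\mathsf L_h$ in a ball of radius $C$. The time argument is irrelevant. Storing the values reduces these evaluations to $C_dh^{-d}$ in total.
\end{proof}

The next estimator tabulates event times instead of positions. It is not recursive in time.

\begin{lem}\label{lem:free}
Assume (A1-2). For any $R\ge1$ there is an estimator of $\pi_p(\varphi)$ that uses at most $CR$ evaluations and has root MSE at most
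$$
C(1+\log R)\,R^{-1/2}\sup_{i\in\N}\,(C/i)^iR^{-1/i}.
$$
\end{lem}

\begin{proof}
\emph{Step 1: a fixed number of events.} Let $I_j=\E[H_p(\varphi)\mid N=j]$. We show that there is a constant $A\ge1$, independent of $d$, with the following property. For all $j\ge0$ and $R\ge1$, one can compute an estimator $\widehat I_j$ with at most $A^{j+1}R$ evaluations and
\begin{equation}\label{eq:fixedj}
\|\widehat I_j-I_j\|\le A^{j+1}(1+\log R)R^{-1/2-1/(j+1)}.
\end{equation}
Work conditionally on $N=j$. Take the least $k\ge1$ with $h\le R^{-1/(j+1)}$, so that $h^{-1}\le8R^{1/(j+1)}$. Take $\eta_l=h$ for all $l$.

Call the list of the cells and marks of the $j$ events their \emph{pattern}. There are at most $(\kappa p/h)^j$ patterns, and their probabilities are explicit multinomial expressions. The pattern determines the modes $U_{ih}$. It therefore determines the Euler path $Y$, defined at the times $ih$ by \eqref{eq:euler} with $r_i=0$. The proof of \eqref{eq:chain} gives $|Y_{ih}-V_{ih}|\le C(j+1)h$.

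Redefine $H^{2k-1}$ by using $Y$ in place of $V^\circ$, and by omitting the rounding and the factor $\chi_p$ from \eqref{eq:H0}. Then $H^{2k-1}$ is a function of the pattern, and $|H^{2k-1}-H_p(\varphi)|\le C^{j+1}h$. We compute its mean exactly by enumerating the patterns.

For $2k\le l\le3k$, the step $\Delta_l$ is a multiple of $h$. The pattern thus determines the mode and the index $i_0$ of each segment $[s_a,s_{a+1}]$. For each pattern, segment and level, we store the solution of \eqref{eq:rk} that starts from $z_{i_0}=Y_{i_0\Delta_l}$ and runs to the end of the period. It replaces the look-up as the guide in Algorithm \ref{alg:solver}. This guide satisfies \eqref{eq:pseudo}. It also satisfies \eqref{eq:weak}, because
$$
|w_{i_0}-V_{i_0\Delta_l}|\le(1+K)|V^l_{s_a}-V_{s_a}|+K_1\Delta_l^2.
$$
Hence \eqref{eq:cond} holds for every $l\ge2k$. Each pattern needs at most $C(j+1)/h$ evaluations, so all the patterns together need at most $C^{j+1}R$.

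Let $L=\max\{2k,\lceil\log_2R\rceil\}$, so that $2^L\le8R$. Estimate the mean of $H^l-H^{l-1}$ from
$$
S_l=\big\lceil R\,\Sigma^{-1}(\Delta_l^3/m_l)^{1/2}\big\rceil
$$
samples, all of which are independent given $\Theta$. Let $\widehat I_j$ be the sum of these estimates and the exact mean of $H^{2k-1}$. The sampling needs at most $C(j+1)(R+2^{L+1})$ evaluations. The decomposition used in the proof of Theorem \ref{theo:main} gives
$$
\|\widehat I_j-I_j\|^2\le C^{j+1}\big(\Sigma^2/R+R^{-3}\big).
$$
By \eqref{eq:Sigma}, $\Sigma\le(k+4)h\le C(1+\log R)R^{-1/(j+1)}$. This proves \eqref{eq:fixedj}.

\emph{Step 2: summing over $j$.} Enlarge $A$ so that $|I_j|\le A^{j+1}$ for all $j$, and let $R_j=R(2A)^{-j}$. If $R_j\ge1$, apply Step 1 with $R_j$ in place of $R$. Otherwise put $\widehat I_j=0$. The total number of evaluations is at most $\sum_jA^{j+1}R_j=2AR$. In both cases,
$$
\|\widehat I_j-I_j\|\le A^{j+1}(1+\log R)R_j^{-1/2-1/(j+1)}\le C^{j+1}(1+\log R)R^{-1/2-1/(j+1)}.
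$$
Set $\widehat\gamma_p(\varphi)=\sum_j\mathbb P(N=j)\widehat I_j$. With $i=j+1$, we have $\mathbb P(N=j)\le(\lambda^\star p)^j/j!\le2^{-i}(C/i)^i$. Minkowski's inequality now gives the stated bound for $\widehat\gamma_p(\varphi)$. We treat $\varphi=1$ in the same way and apply Lemma \ref{lem:ratio}.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

The initial state is a point and there may be only two modes. We therefore first use the jump times to spread the position over a $d$-dimensional box. We then hide bumps in the jump probabilities on that box.

\begin{lem}\label{lem:hard}
Let the class and $D$ be as in Theorem \ref{theo:lower}. Let $q\in\N$ and $M=q^D$. The class contains models indexed by $\sigma\in\{-1,1\}^M$, with a common $u_0$, such that each evaluation depends on at most one sign, whose index is determined by the point of evaluation. For these models
\begin{equation}\label{eq:hard}
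\pi_p(\varphi)=a_0+\sum_{i=1}^M\sigma_ia_i,\qquad a_i\ge(c/d)^dq^{-D-1}\quad(1\le i\le M),
\end{equation}
where the $a_i$ do not depend on $\sigma$, and $c>0$ depends only on $(\lambda^\star,p)$.
\end{lem}

\begin{proof}
In this proof expectations are taken under the law of the PDMP. We use two modes, labelled $0$ and $1$; any other modes are never visited. Take $g_n=1$ and $\varphi=\I_{\{u=1\}}$.

Put $b=1/(6d)$, and split $[0,\frac12]$ into the $d$ windows $[3b(j-1),3bj]$. Let $\beta_j:\R\to[0,b]$ be a $C^1$ function with $|\beta_j'|\le2$, which vanishes outside the $j$th window and equals $b$ on its middle third. With $\mathbf e_1,\dots,\mathbf e_d$ the coordinate vectors, set
$$
f(u,v)=\mathbf e_d+\I_{\{u=1\}}\sum_{j=1}^d\beta_j(v_d)\mathbf e_j.
$$
Let $\psi(t,v)$ be $1$-Lipschitz, bounded by $\frac18$, and zero on $\{v_d\le\frac12\}$. Set $\lambda=\frac34\lambda^\star$, $Q(t,0,v,1)=\frac23(1+\psi)$ and $Q(t,1,v,0)=\frac23(1-\psi)$. The remaining mass of $Q$ stays on the current mode. Then $P(t,u,v,1)=\frac12(1+\psi)$ in both modes, and (A1-2) hold.

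The last coordinate of $V$ increases at speed at least one. Once it reaches $\frac12$, the velocity is $\mathbf e_d$ in both modes. Hence the law of $V$ does not depend on $\psi$, and $V_t=V_{1/2}+(t-\frac12)\mathbf e_d$ for $t\ge\frac12$. Put $\mu=\lambda^\star/2$. Decomposing according to the last Poisson event before time $p$ gives
\begin{equation}\label{eq:linear}
\pi_p(\varphi)=e^{-\lambda^\star p}\I_{\{u_0=1\}}+\mu\int_0^pe^{-\lambda^\star(p-t)}\big(1+\E[\psi(t,V_t)]\big)\,dt.
\end{equation}

To study the law of $V$ we may take $\psi=0$. The mode then flips at the events of a Poisson process of rate $\mu$. Choose $u_0$ so that the $d$th flip goes from $0$ to $1$. Consider the event that there are exactly $d$ flips in $[0,\frac12]$, and that the $j$th flip time $\tau_j$ lies in the middle third of the $j$th window for every $j$. On this event, $(\tau_1,\dots,\tau_d)$ has the constant sub-probability density $\mu^de^{-\mu/2}$.

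Until time $\tau_d$, the last coordinate of $V_t$ equals $t$. So for $j<d$, the $j$th coordinate of $V_{1/2}$ is an affine function of $\tau_j$ with slope $\pm b$. After $\tau_d$, the last coordinate crosses the rest of the middle third at speed $1+b$, and then crosses the final third in a fixed time. It therefore reaches $\frac12$ at time $\tau_d+(\frac12-b-\tau_d)/(1+b)+\mathrm{const}$. Thus the last coordinate of $V_{1/2}$ is an affine function of $\tau_d$ with slope $-b/(1+b)$.

Put $r=b^2/4$ and $\rho=\mu^de^{-\mu/2}b^{-d}$. We have shown that the law of $V_{1/2}$ is at least $\rho$ times Lebesgue measure on a box in $\{v_d\ge\frac12\}$ whose sides are at least $2r$. Consequently there is a cube $\mathsf C\subset\{v_d\ge\frac12\}$ of side $r$ on which the same bound holds for $V_t$, for every $t\in[\frac12,\frac12+r]$.

If $D=d+1$, divide $[\frac12,\frac12+r]\times\mathsf C$ into $M$ cubes of side $r/q$. If $D=d$, divide $\mathsf C$ in the same way. Let $\psi_i$ be the distance to the complement of the $i$th cube, and take $\psi=\sum_i\sigma_i\psi_i$. This function has the required properties, and it does not depend on $t$ when $D=d$. At any point, at most one $\psi_i$ is non-zero.

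Now \eqref{eq:linear} gives the representation in \eqref{eq:hard}. On the concentric cube of half the side we have $\psi_i\ge r/(4q)$, so in both cases
$$
a_i\ge\mu e^{-\lambda^\star p}\rho\cdot\frac{2^{-D}r^{d+1}}M\cdot\frac r{4q}.
$$
Since $b^{-d}r^d=(24d)^{-d}$ and $r^2=(12d)^{-4}$, the bound in \eqref{eq:hard} follows.
\end{proof}

In these models $f$ is $C^1$, $\lambda$ is a constant below $\lambda^\star$, and $Q\ge\frac14$ when $\kappa=2$. The autonomous lower bound therefore persists under the extra conditions (D1) and (A2) of \cite{jkm}.

\end{document}
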